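# The Minimal Exploration Function of ESCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ESCB algorithm for combinatorial semi-bandits with arms of size $m$ was analysed with the exploration function $f(n)=\log n+4m\log\log n$, and tested with $f(n)=\log n$. We determine how far $f$ can be lowered in ESCB-2, the version with an explicit index. There are two sharp thresholds. With $f(n)=\log n+\beta m\log\log n$, the worst-case regret is polynomial in the dimension, the inverse gap and $\log T$ if and only if $\beta\ge 1/2$. With $f(n)=O(\log n)+\kappa m$, the transition is at $\kappa^\star=2(1-\alpha^2)=0.58905\ldots$, where $\alpha$ is Shepp's constant from the Chow–Robbins stopping problem. In particular, $f(n)=\log n$ gives regret exponential in $m$ on instances of polynomial size. The lower bounds come from a fixed set of arms on which the algorithm runs a stopping rule against its own estimate of the best arm.

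## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly selects an arm made of $m$ out of $d$ basic actions. She observes the reward of each selected action and earns their sum. When the rewards are independent, estimation errors partly cancel in this sum. The ESCB algorithm of Combes, Talebi, Proutiere and Lelarge [1] exploits the cancellation by giving each arm a single confidence bonus, in place of the separate bonuses of CUCB [2].

The bonus is scaled by an exploration function $f(n)$. The analysis in [1] takes $f(n)=\log n+4m\log\log n$. The second term dominates until $n$ is exponential in $m$, and in that range it cancels the gain from independence. The experiments in [1] omit this term.

The omission looks harmless. An index estimates a single number, and with sample sizes fixed in advance it fails with probability at most $e^{-f}$, whatever $m$ is. In a bandit, however, the sample sizes depend on the rewards.

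This paper computes the cost of that dependence. We show that the coefficient $4m$ can be lowered to $m/2+O(1)$ and no further. We also show that, over subexponential horizons, the level of exploration needed is $(\kappa^\star+o(1))m$.

## 2 Contribution and Related Work

**Contribution.** (a) We prove regret lower bounds for ESCB-2 that apply to every nondecreasing $f\ge1$. If $f(T)\le\kappa m$ with $\kappa<\kappa^\star$, the algorithm can be made to abandon the best arm until round $T$ with probability tending to one (Theorem 1). For larger $f(T)$, this happens with probability at least $e^{-f(T)-O(m)}(f(T)/m)^{m/2-1}$ (Theorem 2).

(b) We prove a matching deviation inequality (Theorem 3) and the resulting regret bound (Theorem 4). Table 1 lists the consequences. "Polynomial" is defined in Section 3.

| $f(n)$ | Worst-case regret of ESCB-2 | Reference |
|---|---|---|
| $\log n+4m\log\log n$ | polynomial | [1] |
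| $(1+\epsilon)(\log n+(m+2)\log\log n)+O_\epsilon(m)$ | polynomial | [3] |
| $\log n+\beta m\log\log n$ | polynomial iff $\beta\ge1/2$ | Corollary 1 |
| $r\log n+\kappa m$, $\kappa>\kappa^\star$ | polynomial for large $r$ | Corollary 1 |
| $r\log n+\kappa m$, $\kappa<\kappa^\star$ | at least exponential in $m$, for every $r$ | Corollary 1 |

*Table 1: Exploration functions and their guarantees.*

**Related work.** Degenne and Perchet [3] lowered the coefficient of $\log\log n$ to $m+2$, with a slightly inflated bonus. Perrault, Perchet and Valko [4] use the threshold $8(\log n+\log\log n)+4em$ in a covariance-adaptive variant. Kaufmann and Koolen [5] bound sums of $m$ empirical divergences by multiplying mixture martingales, a technique that we borrow. They note that such sums have a $\chi^2_m$ limit. This restricts confidence regions for all $m$ means, but does not by itself restrict an index or the regret. We know of no earlier lower bound on the $m$-dependent part of ESCB's exploration function.

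Hand-built adaptive designs are known to inflate the error of least squares by a dimension factor [6, Chapter 20], [7]. Closest in spirit to our construction, Hamidi and Bayati [8] use such a bias, with changing action sets, to defeat uninflated linear Thompson sampling. Zhang and Combes [9] prove exponential regret for combinatorial Thompson sampling. Optimism can also be asymptotically suboptimal in semi-bandits even when its bonuses are valid [10], which is a different phenomenon. Undersized bonuses for linear bandits are studied in [11, 12].

The problem of stopping a random walk to maximize $S_t/t$ is due to Chow and Robbins [13]. Shepp [14] and Walker [15] solved the Brownian version. Christensen and Fischer [16] showed that its solution bounds the value for sub-Gaussian walks. Their bound is the case $k=1$ in the proof of our Lemma 2.

## 3 Models and Objectives

An instance consists of a family $\mathcal M$ of $m$-element subsets of $[d]$, called arms, and a vector $\theta\in[0,1]^d$. The $r$-th observation of basic action $i$ is $\xi_{i,r}\sim\mathrm{Bernoulli}(\theta_i)$, and all these variables are independent. Playing $M$ yields one observation of each $i\in M$.

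Let $\mu_M=\sum_{i\in M}\theta_i$. The best arm $M^\star$ is unique and has mean $\mu^\star$. Put $\Delta_M=\mu^\star-\mu_M$ and $\Delta_{\min}=\min_{M\ne M^\star}\Delta_M$. The regret is $R(T)=\mathbb E\sum_{n\le T}\Delta_{M(n)}$, where $M(n)$ is the arm played in round $n$.

An *exploration function* is a nondecreasing map $f:\mathbb N\to[1,\infty)$. Formulas for $f(n)$ are read with $\max(n,3)$ in place of $n$. Let $t_i$ and $\hat\theta_i$ be the number of observations (the *count*) and the empirical mean of $i$ before round $n$. ESCB-2 plays a maximizer of
$$c_M(n)=\sum_{i\in M}\hat\theta_i+\sqrt{f(n)V_M/2},\qquad V_M=\sum_{i\in M}\frac1{t_i}.$$
The index is $+\infty$ if one of the counts is zero. Ties are broken uniformly at random.

For $f(n)=\log n+4m\log\log n$, Theorem 5 of [1] states that
$$R(T)\le16d\sqrt m\,\Delta_{\min}^{-1}f(T)+4dm^3\Delta_{\min}^{-2}+C'_m. \tag{1}$$
We ask for which $f$ any comparable bound is possible. A choice of $f$ for each $m$ has *polynomial regret* if there are constants $C,p$ such that
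$$R(T)\le C(d+\Delta_{\min}^{-1}+\log T)^p$$
for all $m$, all instances and all $T$.

Put $S_i(t)=2\sum_{r\le t}(\theta_i-\xi_{i,r})$. By Hoeffding's lemma, $\exp(uS_i(t)-u^2t/2)$ is a supermartingale for each real $u$. For $\lambda>0$, let
$$Y_i(t)=2\lambda\,\frac{S_i(t)-\lambda}{t}.$$
Both our lower and upper bounds rest on the following identity, which is checked by expanding the square:
$$\sum_{i\in M}Y_i(t_i)-f(n)=4\lambda\big(\mu_M-c_M(n)\big)-\Big(\sqrt{f(n)}-\lambda\sqrt{2V_M}\Big)^2. \tag{2}$$

Finally, let $J(z)=\int_0^\infty e^{uz-u^2/2}\,du$, and let $\alpha$ maximize $z/J(z)$ over $z>0$. Since $J'=1+zJ$, we have $\alpha=(1-\alpha^2)J(\alpha)$. This is Shepp's equation, whose root is $\alpha=0.83992\ldots$ [14]. Define
$$\kappa^\star=\frac{2\alpha}{J(\alpha)}=2(1-\alpha^2)=0.58905\ldots$$

## 4 Regret Lower Bounds

### 4.1 Short and long horizons

An instance *has size $Q$* if $d,|\mathcal M|\le Q^{300}$ and $\Delta_{\min}=1/(8Q^6)$. We have not optimized these exponents. On such an instance, ESCB-2 is *trapped* if it plays $M^\star$ at most $Q^4$ times in the first $T$ rounds and $c_{M^\star}(T)<\mu^\star$. Clearly
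$$R(T)\ge\frac{T-Q^4}{8Q^6}\,\mathbb P[\text{trapped}].$$

**Theorem 1.** *Let $\kappa<\kappa^\star$ and let $m$ be large enough in terms of $\kappa$. If $T\ge m^{300}$ and $f(T)\le\kappa m$, there is an instance of size $m$ on which ESCB-2 is trapped with probability at least $1-1/m$. Hence $R(T)\ge T/(10m^6)$.*

For $f(n)=\log n$, take $T=\lfloor e^{\kappa m}\rfloor$. Letting $\kappa$ approach $\kappa^\star$ gives regret $e^{(\kappa^\star-o(1))m}$, although there are only polynomially many arms.

**Theorem 2.** *Let $m\ge10^4$, let $F\ge\max\{m,f(T)\}$ be an integer, and suppose $T\ge F^{300}$. There is an instance of size $F$ on which ESCB-2 is trapped with probability at least*
$$p_F=e^{-F-4m}\,(F/m)^{m/2-1}.$$
*Hence $R(T)\ge Tp_F/(9F^6)$.*

The instances depend on $f$ and $T$. The theorems therefore limit uniform bounds such as (1). They do not concern the asymptotic slope on a fixed instance.

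The KL index of ESCB-1 never exceeds $c_M$ [1, Theorem 3(i)]. So Theorem 2 also shows that, for $f(n)=\log n+\ell\log\log n$ with $\ell<m/2+1$, neither index has failure probability $O_m(n^{-1}\log^{-2}n)$ uniformly over instances and policies.

### 4.2 Making ESCB-2 run a stopping rule

To see where the constants come from, suppose that each $i\in M^\star$ has mean $1/2$ and is observed until $S_i$ first hits a high level $b$, at time $\tau_i$. Then $c_{M^\star}\ge\mu^\star$ exactly when $f\ge\sum_i b^2/(2\tau_i)$. As $b$ grows, this sum converges in law to $\chi^2_m/2$, whose tail explains the exponent in Theorem 2. Stopping at Shepp's boundary $b+\alpha\sqrt t$ raises the typical requirement from $m/2$ to $\kappa^\star m$.

An instance cannot dictate the sample sizes, since the algorithm chooses them, and its bonuses favour the least observed actions. Our main construction overcomes this.

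**Proposition 1.** *Let $Q\ge m\ge10^4$ be integers, $T\ge Q^{300}$ and $f(T)\le Q$. Let $b=Q^6$, $a\in[0,1]$ and $\lambda\in(0,b-1]$. Put*
$$g(t)=b+a\sqrt t,\qquad y(t)=2\lambda\,\frac{g(t)-1-\lambda}{t}.$$
*Let $\tau_1,\dots,\tau_m$ be independent copies of the first time that a simple symmetric random walk satisfies $S(t)\ge g(t)+6Q^4$. There is an instance of size $Q$ on which*
$$\mathbb P[\text{trapped}]\ge\Big(1-\frac5b\Big)\Big(\mathbb P\Big[\sum_{i=1}^m y(\tau_i)\ge f(T)+2\Big]-e^{-Q^2/4}\Big).$$

Each decision of the stopping rule is represented by two arms that share a block of barely observed basic actions. The bonus of the block forces the algorithm to play one of the two. One of them observes $i$ and the other does not, and their means encode the boundary. Further arms then remove the bonus of the blocks, so that no decision is revisited as $f$ grows.

## 5 A Matching Exploration Function

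For $L>0$, define
$$\psi_m(L)=\min\Big\{\kappa^\star m+3\sqrt{mL}+2L,\;\; L+\frac m2\log\Big(1+\frac Lm\Big)+5m\Big\}.$$

**Theorem 3.** *For every policy, arm $M$ and $n\ge3$, if $f(n)\ge1+\psi_m(L)$ then*
$$\mathbb P[c_M(n)\le\mu_M]\le3\sqrt{m+L}\,\log(n)\,e^{-L}.$$

**Theorem 4.** *For every exploration function, ESCB-2 satisfies*
$$R(T)\le\frac{4(2+\log m)\,d\,f(T)}{\Delta_{\min}}+\frac{2dm^3}{\Delta_{\min}^2}+dm+m\sum_{n\le T}\mathbb P[c_{M^\star}(n)\le\mu^\star].$$
*If $f(n)\ge1+\psi_m(\log n+4\log\log n)$ for all $n\ge3$, the last term is $O(m^{3/2})$.*

The decomposition behind Theorem 4 follows [1, 2], and a single factor $\log m$ already appears in [17]. The new part is the range of admissible $f$.

**Corollary 1.**

*(i) For $\beta\ge0$, the function $\log n+\beta m\log\log n$ has polynomial regret if and only if $\beta\ge1/2$.*

*(ii) Let $r\ge1$ and $\kappa\ge0$. The function $r\log n+\kappa m$ does not have polynomial regret if $\kappa<\kappa^\star$. It does if $\kappa>\kappa^\star$ and $r\ge3+3/(\kappa-\kappa^\star)$.*

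*(iii) Let $m\ge10^4$ and $f(n)=\log n+\ell\log\log n$ with $\ell\ge0$. The bound (1) holds for some $C'_m$ if $\ell>m/2+4$. It holds for no $C'_m$ if $\ell<m/2-320$.*

## 6 Conclusion

The dimension-dependent term in ESCB-2 cannot be dropped. Its smallest safe size is about $0.589m$ over subexponential horizons, and about $\frac m2\log\log n$ beyond $\log n$ over very long ones. Our instances are large and purpose-built, so they do not contradict the good experimental results in [1]. We leave open whether $f(n)=\log n$ is safe on paths or matchings, and whether the regret lower bounds extend to ESCB-1.

# Supplementary Materials and Proofs

## A Regret Lower Bounds

### A.1 Proof of Proposition 1

Set
$$H=b^3,\quad \delta=b^{-6},\quad \Delta=\frac1{8b},\quad \nu=\frac m2-4,\quad x_s=\min\Big\{5,\frac{g(s)}s\Big\}.$$
The sequence $x_s$ is positive and nonincreasing. In round $n\le T$, write $\rho=\sqrt{f(n)/2}$, so that $0.7\le\rho\le\sqrt Q$.

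**Step 1: the instance.** Let $A$ be a set of at most $4001$ basic actions and let $w\in[0,m/2]$. We write $\langle A;w\rangle$ for the arm consisting of $A$ and $m-|A|$ new basic actions, called *fillers*, whose means are equal and sum to $w$. These means lie in $[0,1]$ because $m-|A|\ge m/2$.

A *block* is a set of new basic actions of mean zero, called *tokens*. The *main arms* are the following.

- $M^\star=\{1,\dots,m\}$, with all means $1/2$.
- The *decoy* $\langle\emptyset;m/2-\Delta\rangle$.
- For each $i\in[m]$ and $s\in[H]$, two arms sharing a block $K_{i,s}$ of $4000$ tokens:
$$\mathrm{Go}_{i,s}=\Big\langle K_{i,s}\cup\{i\};\ \nu-\frac sH+\frac{x_s-1}2\Big\rangle,\qquad \mathrm{Stop}_{i,s}=\Big\langle K_{i,s};\ \nu-\frac sH\Big\rangle.$$
- For each token $j$ of each $K_{i,s}$, a group of $b$ *flush arms* $\langle K\cup\{j\};\nu\rangle$. Each flush arm has its own block $K$ of $3000$ tokens.

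Next take new zero-mean sets $Z$ and $P$ with $|Z|=m-2$ and $|P|=b^{12}$. The elements of $P$ also count as fillers. For an integer $N\in[b^{31},2b^{31}]$, add the following *auxiliary arms*.

- For each filler $j$, a group of $N$ *calibration arms* $Z\cup\{j,z\}$. Each has its own new zero-mean action $z$.
- For each $j$ that is a token or lies in $M^\star$, the *priming arms* $Z\cup\{j,p\}$, $p\in P$.

There are at most $b^5$ main arms. The number $N_0$ of tokens and elements of $M^\star$ is at most $b^6$. The number $B$ of fillers lies in $[b^{12},2b^{12}]$. Neither $N_0$ nor $B$ depends on $N$. It follows that $d,|\mathcal M|\le b^{44}<Q^{300}$.

Every arm other than $M^\star$ and the decoy has mean at most $m/2-1$. Thus $\Delta_{\min}=\Delta$, and the instance has size $Q$.

Put $n_0=NB+N_0$. As $N$ varies, the intervals $(n_0,n_0+B]$ are disjoint and lie in $[1,T)$. Since $\rho$ is nondecreasing and at most $\sqrt Q$, we can fix $N$ so that
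$$\rho\text{ varies by at most }\delta\text{ over the rounds in }(n_0,n_0+B]. \tag{3}$$

The processes $S_1,\dots,S_m$ are independent simple symmetric walks. We define $\tau_i$ from $S_i$.

**Step 2: two good events.** While some basic action is unobserved, ESCB-2 chooses uniformly among the arms that contain one. Equivalently, it scans $\mathcal M$ in a uniformly random order, and plays each arm that contains an unobserved action when its turn comes.

Let $G_0$ be the event that, in this order:

- each filler has a calibration arm ahead of all non-calibration arms;
- each token and each element of $M^\star$ has a priming arm ahead of all main arms.

There are at most $2b^{18}$ non-calibration arms, so
$$\mathbb P[G_0^c]\le 2b^{12}\cdot\frac{2b^{18}}{b^{31}}+b^6\cdot\frac{b^5}{b^{12}}=\frac5b.$$

On $G_0$, the scan plays every calibration arm, exactly one priming arm for each token and each element of $M^\star$, and no main arm. It therefore takes $n_0$ rounds. Afterwards, tokens and elements of $M^\star$ have count $1$, while fillers and elements of $Z$ have count at least $N$. From then on, tie-breaking plays no role in the proof.

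Let $G_1$ be the event that:

- $|S_j(t)|\le\delta t/m$ for all fillers $j$ and all $t\ge N$;
- $S_i(t)\ge-t/Q$ for all $i\in[m]$ and all $t\ge Q^4$;
- $S_i(t)\ge-t/(bQ^2)$ for all $i\in[m]$ and all $t\ge H$.

Ville's inequality gives $\mathbb P[\exists t\ge t_0:S_j(t)\ge\epsilon t]\le e^{-t_0\epsilon^2/2}$, and likewise for $-S_j$. Hence
$$\mathbb P[G_1^c]\le2Be^{-b^{18}}+2me^{-Q^2/2}\le e^{-Q^2/4}.$$

The event $G_0$ is independent of the rewards. It therefore suffices to show that ESCB-2 is trapped whenever $G_0$ and $G_1$ hold and $\sum_iy(\tau_i)\ge f(T)+2$. Assume these three conditions from now on.

**Step 3: the order of play.** After round $n_0$, the fillers of an arm have total estimation error at most $\delta/2$. They add at most $\rho\sqrt{m/N}\le\delta/2$ to its bonus. Writing $\pm\delta$ for an error of absolute value at most $\delta$, we get
$$c_{\langle A;w\rangle}=w+\sum_{j\in A}\hat\theta_j+\rho\Big(\sum_{j\in A}\frac1{t_j}\Big)^{1/2}\pm\delta. \tag{4}$$

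A block is *fresh* if all its tokens have count $1$. It is *spent* if they all have count at least $2$. If $K_{i,s}$ is fresh and $t=t_i$, then (4) reads
$$c_{\mathrm{Stop}_{i,s}}=\nu-\frac sH+\rho\sqrt{4000}\pm\delta,\qquad c_{\mathrm{Go}_{i,s}}=\nu-\frac sH+\rho\sqrt{4000}+\frac{\Gamma_{i,s}}2\pm\delta, \tag{5}$$
where
$$\Gamma_{i,s}=x_s-\frac{S_i(t)}t+\rho\,\eta(t),\qquad \eta(t)=2\Big(\sqrt{4000+1/t}-\sqrt{4000}\Big)\in\Big[0,\frac1t\Big].$$

Suppose that every block is fresh or spent. Then the indexes fall into three levels.

1. Go and Stop arms with a fresh block have index at least $\nu-2+63\rho$. This follows from (5) and $|S_i(t)|\le t$.
2. Flush arms whose own block is fresh have index in $[\nu+54\rho,\nu+55\rho]$.
3. All other arms except $M^\star$ have empirical mean at most $m/2$ and $V_M\le2002$. Their index is at most $\nu+4+45\rho$. By $G_1$, this also applies to $M^\star$ once all its counts are at least $Q^4$.

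Since $\rho\ge0.7$, each level lies strictly above the next.

The *run* is the sequence of rounds from $n_0+1$ until no block is fresh. By induction, every block is fresh or spent throughout the run, and each round either plays $M^\star$ or spends exactly one fresh block. Flush arms are played only after all the $K_{i,s}$ are spent. The arm $M^\star$ is played at most $Q^4$ times. So the run lasts at most $B$ rounds, and (3) applies to it.

By (5) and $1/H>2\delta$, the blocks $K_{i,1},\dots,K_{i,H}$ are spent in this order. We call the round that spends $K_{i,s}$ *step $s$ of $i$*. Comparing the two arms in (5) gives
$$\text{Go is played}\ \Rightarrow\ \Gamma_{i,s}\ge-4\delta,\qquad \text{Stop is played}\ \Rightarrow\ \Gamma_{i,s}\le4\delta. \tag{6}$$
If the next step of $i$ is $s$ and all its earlier steps were Go, then
$$s\le t_i\le s+Q^4. \tag{7}$$

**Step 4: the run carries out the stopping rule.**

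*(a) $M^\star$ is played only early in the run.* For $s\le b/2$ we have $x_s\ge2$, so step $s$ is Go by (6). Let $n_1$ be the first round in which a step $s>b/2$ is taken. By (5), (7) and $x_s\le2.01$, the arm played in that round has index at most
$$\nu-s/H+\rho\sqrt{4000}+1.6.$$

Suppose that some $i'\in[m]$ had count below $Q^4$ in round $n_1$. Its next step would be $s'<Q^4$, for which $x_{s'}=5$. Then $\mathrm{Go}_{i',s'}$ would have index at least $\nu-s'/H+\rho\sqrt{4000}+2-\delta$. This exceeds the index of the arm played, a contradiction.

So all counts of $M^\star$ are at least $Q^4$ from round $n_1$ on, and $M^\star$ is not played in the rest of the run. Before $n_1$, its counts are at most $1+b/2+Q^4<b$.

*(b) A Stop is final.* Let step $s$ be the first Stop of $i$. By (6), $x_s\le1+4\delta$, so $x_s=g(s)/s$. For $s<s'\le H$, it follows that
$$x_{s'}\le x_s-b/H^2=x_s-b\delta.$$
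By (a), only a Go can now change $t_i$ during the run. While $t_i$ is unchanged, (3) gives
$$\Gamma_{i,s'}\le4\delta-b\delta+\delta<-4\delta.$$
Hence all later steps of $i$ are Stop.

*(c) The final counts.* Let $\sigma_i$ be the count of $i$ at the end of the run. We claim that
$$\sigma_i\le\tau_i,\qquad\text{and either}\quad S_i(\sigma_i)\ge g(\sigma_i)-1\quad\text{or}\quad\sigma_i>H. \tag{8}$$

If $i$ has no Stop, then $\sigma_i>H$. If its first Stop is step $s$, then $s\le\sigma_i\le2H$, and (6) gives
$$S_i(\sigma_i)\ge\sigma_i\Big(\frac{g(s)}s-4\delta\Big)\ge g(\sigma_i)-1.$$

If step $s$ is a Go, taken at count $t$, then (6) and (7) give
$$S_i(t)\le tx_s+\rho+4\delta t\le g(s)+5Q^4+\sqrt Q+1<g(t)+6Q^4.$$
So no Go is played at count $\tau_i$. Nor is $M^\star$, by (a) and $\tau_i\ge b$. The count therefore never passes $\tau_i$, which proves (8). Note that (8) implies $\sigma_i\ge b-1$.

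**Step 5: the trap.** The function $y$ is nonnegative and nonincreasing. In the first case of (8), we have $Y_i(\sigma_i)\ge y(\sigma_i)\ge y(\tau_i)$. In the second case, $G_1$ gives $Y_i(\sigma_i)\ge-2/Q^2-2/b$, while $y(\tau_i)\le y(H)\le2/b+2/\sqrt b$.

In both cases $Y_i(\sigma_i)\ge y(\tau_i)-1/Q$. Summing over $i$ gives
$$\sum_{i=1}^mY_i(\sigma_i)\ge f(T)+1.$$

Consider a round $n\le T$ after the run in which $t_i=\sigma_i$ for all $i\in[m]$. We bound the index of each arm that meets $M^\star$.

- By (2), $c_{M^\star}(n)\le m/2-1/(4\lambda)\le m/2-2\Delta$.
- The flush arms have raised the count of every token of every $K_{i,s}$ above $b$. By (4), each Go arm has index at most $\nu+3+\delta+\rho\sqrt{4001/(b-1)}\le m/2-1/2$.
- A priming arm that meets $M^\star$ has index at most $1+\rho\sqrt{1/(b-1)+m/N}\le2$.

The decoy has index at least $m/2-\Delta-\delta$, which exceeds all three bounds. So the arm played is disjoint from $M^\star$, and the counts stay equal to $\sigma_i$. By induction this continues through round $T$, and ESCB-2 is trapped. ∎

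### A.2 Proof of Theorem 1

Apply Proposition 1 with $Q=m$, $a=\alpha$ and $\lambda=b-1$. Then $y(t)=2\alpha(b-1)/\sqrt t$.

Fix $\epsilon>0$ with $\kappa^\star/(1+\epsilon)>\kappa$. For a standard Brownian motion $W$, let
$$\zeta=\inf\{t:W_t\ge1+\epsilon+\alpha\sqrt t\}.$$
This time is almost surely finite under every drift $u\ge0$. Changing measure to drift $u>0$ gives $\mathbb E\,e^{uW_\zeta-u^2\zeta/2}=1$, that is,
$$\mathbb E\,e^{u\alpha\sqrt\zeta-u^2\zeta/2}=e^{-u(1+\epsilon)}.$$
Integrating over $u>0$ yields $J(\alpha)\,\mathbb E[\zeta^{-1/2}]=1/(1+\epsilon)$. Hence $\mathbb E[2\alpha/\sqrt\zeta]=\kappa^\star/(1+\epsilon)$. Choose a constant $\Lambda$ such that $\mathbb E\min\{\Lambda,2\alpha/\sqrt\zeta\}>\kappa$.

By Donsker's theorem, for each $x>0$ the variable $b^{-1}\max_{t\le xb^2}(S(t)-\alpha\sqrt t)$ converges in law to $\max_{t\le x}(W_t-\alpha\sqrt t)$. Also $(b+6Q^4)/b\to1$. Therefore
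$$\liminf_{m\to\infty}\mathbb P[\tau_1\le xb^2]\ge\mathbb P\Big[\max_{t\le x}(W_t-\alpha\sqrt t)>1+\frac\epsilon2\Big]\ge\mathbb P[\zeta\le x].$$

Applying Fatou's lemma to the tail integrals gives $\liminf_m\mathbb E\min\{\Lambda,y(\tau_1)\}>\kappa$. By Hoeffding's inequality, there is $c>0$ such that, for large $m$,
$$\mathbb P\Big[\sum_iy(\tau_i)<\kappa m+2\Big]\le e^{-cm}.$$
The trapping probability is at least $1-5m^{-6}-e^{-cm}-e^{-m^2/4}$. This exceeds $1-1/m$ for large $m$. ∎

### A.3 Proof of Theorem 2

Apply Proposition 1 with $Q=F$, $a=0$ and $\lambda=(b-1)/2$. Then $\tau_i$ is the hitting time of $h=b+6F^4$. Put $U_i=h^2/(2\tau_i)$. We have
$$y(\tau_i)=\frac{(b-1)^2}{2\tau_i}\ge\Big(1-\frac{14}{F^2}\Big)U_i.$$
So $\sum_iU_i\ge F+3$ implies $\sum_iy(\tau_i)\ge F+2$.

**Lemma 1.** *For integers $1\le j\le F+3$, we have $\mathbb P[j\le U_1<j+1]\ge e^{-j}/(40\sqrt j)$.*

**Proof.** The event says that $h^2/(2j+2)<\tau_1\le h^2/(2j)$. This interval has length at least $h^2/(4j^2)$, so it contains at least $h^2/(10j^2)$ integers $t$ with the parity of $h$.

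For such a $t$, put $u=h/t\le2(j+1)/h$. The hitting time theorem states that $\mathbb P[\tau_1=t]=(h/t)\,\mathbb P[S(t)=h]$. Stirling's bounds give
$$\mathbb P[S(t)=h]\ge(2t)^{-1/2}\exp\Big(-t\,\mathrm{kl}\big(\tfrac{1+u}2,\tfrac12\big)\Big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. This divergence is at most $u^2/2+u^4$, and
$$t(u^2/2+u^4)\le(j+1)(1+2u^2)\le j+2.$$
Thus $\mathbb P[\tau_1=t]\ge2j^{3/2}h^{-2}e^{-j-2}$. Sum over $t$ and use $5e^2<40$. ∎

Let $F'=F+3$. The number of ways to write $F'=j_1+\dots+j_m$ with positive integers is $\binom{F'-1}{m-1}\ge(F'/m)^{m-1}$. Each way satisfies $\prod_ij_i\le(F'/m)^m$. The events $\{\lfloor U_i\rfloor=j_i\ \text{for all } i\}$ are disjoint, so Lemma 1 gives
$$\mathbb P\Big[\sum_iU_i\ge F'\Big]\ge e^{-F'}40^{-m}(F'/m)^{m/2-1}.$$

The right side exceeds $2e^{-F^2/4}$. By Proposition 1, the trapping probability is at least a quarter of it. This is at least $p_F$, because $4e^3\,40^m\le e^{4m}$. ∎

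## B Regret Analysis of ESCB-2

### B.1 A moment inequality

**Lemma 2.** *Let $\lambda>0$ and $\gamma\in(0,1)$. Put $v(\gamma)=1+\kappa^\star\gamma+\gamma^2\sqrt{2/(1-\gamma)}$. With the convention $Y_i(0)=0$, for every policy, arm $M$ and round,*
$$\mathbb E\exp\Big(\gamma\sum_{i\in M}Y_i(t_i)\Big)\le v(\gamma)^m.$$

**Proof.** For $k\ge1$, define
$$E_{i,k}(t)=\frac{\lambda^k}{(k-1)!}\int_0^\infty u^{k-1}e^{u(S_i(t)-\lambda)-u^2t/2}\,du.$$
This is a nonnegative supermartingale with $E_{i,k}(0)=1$. Also define
$$J_k(z)=\int_0^\infty u^{k-1}e^{uz-u^2/2}\,du,\qquad a_k=\sup_{z>0}\frac{(2z)^k}{kJ_k(z)}.$$

If $t\ge1$ and $z=(S_i(t)-\lambda)/\sqrt t>0$, a change of variable gives
$$\frac{Y_i(t)^k}{k!}=\frac{(2z)^k}{kJ_k(z)}\,E_{i,k}(t)\le a_kE_{i,k}(t).$$
Otherwise $Y_i(t)\le0$. In all cases,
$$e^{\gamma Y_i(t)}\le\Phi_i(t):=1+\sum_{k\ge1}a_k\gamma^kE_{i,k}(t).$$

Each arm is chosen before its rewards are drawn, and these rewards are independent. So $\prod_{i\in M}\Phi_i(t_i)$ is a supermartingale in the round number. Its initial value is $(1+\sum_ka_k\gamma^k)^m$.

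It remains to bound this series. By definition, $a_1=\kappa^\star$. For $k\ge2$, the inequality $e^{uz}\ge(euz/k)^k$ gives $J_k(z)\ge(ez/k)^k2^{k-1}(k-1)!$. Hence
$$a_k\le\frac{2(k/e)^k}{k!}\le\sqrt{\frac2{\pi k}}.$$
Wallis's inequality gives $4^{-j}\binom{2j}j\ge(\pi(j+2))^{-1/2}$. Therefore
$$\sum_{k\ge2}a_k\gamma^k\le\sqrt2\,\gamma^2\sum_{j\ge0}\binom{2j}j\Big(\frac\gamma4\Big)^j=\gamma^2\sqrt{\frac2{1-\gamma}}.\qquad∎$$

### B.2 Proof of Theorem 3

**Step 1.** We find $\gamma\in(0,1)$ such that
$$\frac{L+m\log v(\gamma)}\gamma\le\psi_m(L). \tag{9}$$

For $\gamma\le1/2$, we have $\log v(\gamma)\le\kappa^\star\gamma+2\gamma^2$. With $\gamma=\min\{1/2,\sqrt{L/(2m)}\}$, the left side of (9) is at most $\kappa^\star m+3\sqrt{mL}+2L$. This proves (9) whenever the first expression in $\psi_m$ is the smaller one, which includes all $L\le m$.

For $L>m$, we may also take $\gamma=L/(L+m)$. Then $\log v(\gamma)\le1.2+\frac12\log(1+L/m)$. The left side of (9) is at most
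$$\Big(1+\frac mL\Big)\Big(L+1.2m+\frac m2\log\Big(1+\frac Lm\Big)\Big)\le L+\frac m2\log\Big(1+\frac Lm\Big)+4m.$$
This covers the remaining case.

By (9), Lemma 2 and Markov's inequality, every fixed $\lambda>0$ satisfies
$$\mathbb P\Big[\sum_{i\in M}Y_i(t_i)\ge\psi_m(L)\Big]\le e^{-L}. \tag{10}$$

**Step 2.** For a fixed policy, the index increases with $f(n)$. So we may assume $f(n)=\phi:=1+\psi_m(L)$. Note that $\phi\le6(m+L)$.

Suppose $c_M(n)\le\mu_M$. Then all counts in $M$ lie in $[1,n]$. So $\lambda^*=\sqrt{\phi/(2V_M)}$ lies in $[\lambda_0,\lambda_0\sqrt n]$, where $\lambda_0=\sqrt{\phi/(2m)}$.

Consider the grid of points $\lambda_0e^{j/\sqrt\phi}$, for integers $0\le j\le\frac12\sqrt\phi\log n$. It contains a point $\lambda$ with $1-\phi^{-1/2}\le\lambda/\lambda^*\le1$. At this point, the square in (2) equals $\phi(1-\lambda/\lambda^*)^2\le1$. Hence $\sum_iY_i(t_i)\ge\phi-1=\psi_m(L)$.

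The grid has at most $3\sqrt{m+L}\log n$ points. A union bound using (10) finishes the proof. ∎

### B.3 Proof of Theorem 4

Write $F=f(T)$ and $\Delta=\Delta_{\min}$. We charge regret $m$ to each round of the following three kinds.

- $M(n)$ contains an unobserved action. There are at most $d$ such rounds.
- $c_{M^\star}(n)\le\mu^\star$.
- Some $i\in M(n)$ has $\hat\theta_i-\theta_i>\Delta/(2m)$. Each pair $(i,t_i)$ with $i\in M(n)$ occurs at most once. So the expected number of these rounds is at most $d\sum_{t\ge1}e^{-t\Delta^2/(2m^2)}\le2dm^2/\Delta^2$.

In any other round with $M=M(n)\ne M^\star$, we have $\Delta_M\le\Delta/2+\sqrt{FV_M/2}$. Hence $\Delta_M^2\le2FV_M$.

The actions with $t_i>\bar t:=4mF/\Delta^2$ contribute at most $\Delta^2/2$ to $2FV_M$. So $\Delta_M^2\le4FV'$, where $V'$ is the sum of $1/t_i$ over the remaining $i\in M$. Since $\Delta_M\ge\Delta$, we get
$$\Delta_M\le\omega(V'),\qquad \omega(x)=\min\{2\sqrt{Fx},\,4Fx/\Delta\}.$$

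The function $\omega$ is concave and vanishes at $0$, so it is subadditive. The total regret of these rounds is therefore at most
$$d\sum_{1\le t\le\bar t}\omega(1/t)\le d\int_0^{\bar t}\omega(1/t)\,dt=\frac{4dF(2+\log m)}\Delta.$$

For the last claim, Theorem 3 with $L=\log n+4\log\log n$ bounds the $n$-th probability by $O(\sqrt m\,n^{-1}\log^{-5/2}n)$, which is summable. ∎

### B.4 Proof of Corollary 1

**Lower bounds.** Fix $m\ge10^4$ and let $f(n)=\log n+\ell\log\log n$. Apply Theorem 2 with $F=\lceil f(T)\rceil$ and let $T\to\infty$. We obtain instances with
$$d=O(\log^{300}T),\qquad \Delta_{\min}^{-1}=O(\log^6T),\qquad R(T)=\Omega_m\big((\log T)^{m/2-\ell-7}\big).$$

On these instances, the right side of (1) is $O_m(\log^{312}T)$. This proves the negative part of (iii).

For $\ell=\beta m$ with $\beta<1/2$, any exponent $p$ is contradicted by choosing $m$ with $(1/2-\beta)m-7>300p$. This proves the negative part of (i).

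For (ii), choose $\kappa'\in(\kappa,\kappa^\star)$ and $T=\lfloor e^{(\kappa'-\kappa)m/r}\rfloor$. Then $f(T)\le\kappa'm$. Theorem 1 gives regret exponential in $m$, while $d$, $\Delta_{\min}^{-1}$ and $\log T$ are polynomial in $m$.

**Upper bounds.** By Theorems 3 and 4 and $m\le d$, the regret is polynomial if there are constants $C_0,n_2$, independent of $m$, such that
$$f(n)\ge1+\psi_m(\log n-C_0)\quad\text{for all }n\ge n_2.$$

In (ii), this holds with $C_0=0$, because $3\sqrt{mL}\le(\kappa-\kappa^\star)m+9L/(4(\kappa-\kappa^\star))$.

In (i) with $\beta\ge1/2$, the second expression in $\psi_m$ shows that it suffices to have
$$1+\frac m2\Big[10+\log\Big(\frac1{\log n}+\frac1m\Big)\Big]\le C_0.$$
Let $\log n\ge e^{11}$. The bracket is negative if $m\ge e^{11}$, and it is at most $11$ otherwise. So an absolute constant $C_0$ works.

Finally, let $\ell>m/2+4$ in (iii). Then $f(n)\ge1+\psi_m(\log n+4\log\log n)$ for all $n$ beyond a threshold that depends only on $m$ and $\ell$. The last term of Theorem 4 is thus bounded independently of the instance and of $T$. The other terms are at most those of (1), since $4(2+\log m)\le16\sqrt m$ and $\Delta_{\min}\le m$. ∎
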